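# A Generalized Forward-Backward Algorithm with Sublinear Cost per Arc

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic models for sequences often call for mixed moments of additive features, summed over all paths of a trellis. The generalized forward algorithm of Azuma and Matsumoto computes $D$ such moments with $O(D^2)$ operations per arc, and fast convolution lowers this to nearly $D$. We show that $D$ operations per arc are not necessary. For any fixed number of features and any $\varepsilon>0$, $O(D^\varepsilon)$ operations per arc suffice once the number of labels exceeds a fixed power of $D$. This is optimal up to the factor $D^\varepsilon$. For arbitrary numbers of features and labels, we save a fixed power of $D$ or of the number of labels, whichever is smaller. The algorithms are exact, allow arbitrary complex weights and features on label pairs, and also give all arc marginals.

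## 1 Introduction

In sequential labeling, the candidate outputs are the paths of a trellis. A path $\pi$ has a weight $\Phi(\pi)$, which is a product along the path, and features $F_1(\pi),\dots,F_K(\pi)$, which are sums along it. Partition functions, covariances and expected polynomial losses are all built from the summations

$$\sum_\pi \Phi(\pi)F_1(\pi)^{m_1}\cdots F_K(\pi)^{m_K}\qquad(0\le m_k\le n_k).\tag{1}$$

There are $D=\prod_k(n_k+1)$ of them.

Consider a trellis with $T$ positions and $w$ labels. Theorem 1 of Azuma and Matsumoto [1] computes (1) in $O(Tw^2D^2)$ operations. Fast convolution, which they also propose, gives

$$\tilde O(Tw^2D),\tag{2}$$

where $\tilde O$ hides a fixed power of $\log D$.[^1] Related algorithms treat a single feature [2], second-order expectations [3], hypergraphs [4], grammars [5], general computation graphs [6] and cyclic automata [7]. To our knowledge, (2) is the best known bound for (1). It is also the limit of any method that sends a vector of $D$ moments along each arc.

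[^1]: The convolution must be truncated at every node. Theorem 3 of [1] omits this step. On a path of four nodes with $\phi=f=1$ and transform length 4, it gives $(1+t)^4 \bmod (t^4-1)$, whose constant term is 2 rather than 1.

We go below this limit. For every $\varepsilon>0$ there is a constant $c$ such that, if $w\ge D^c$, all the summations (1) can be computed in

$$O\big(Tw^2D^{\varepsilon}\min\{c^K,\sqrt D\}\big)\tag{3}$$

operations (Theorem 1). If $K$ is fixed, or merely $K=o(\log D)$, the exponent of $D$ thus falls from 1 to any positive number. Just reading the weights takes $\Omega(Tw^2)$ operations.

With no condition on $w$, $D$ or $K$, we improve (2) by a factor $\min\{w,D\}^{\delta}$, for an absolute constant $\delta>0$. If some $n_k\ge w^{1/22}$, we obtain the explicit bound $\tilde O(Tw^{2-1/130}D)$ (Theorem 2). The same bounds hold for the forward-backward algorithm (Theorem 3).

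Our main tool is the decomposition of thin matrix products due to Alman and Vassilevska Williams [8], which rests on work of Schönhage [9] and Coppersmith [10]. Later developments include [11, 12, 13]; the last also batches requests that share data. A step of the moment recursion is not a thin matrix product, because each arc shifts the features by its own vector. We therefore apply the decomposition to matrices whose entries are polynomials. Each arc then needs the values of only a few polynomials at its feature vector. These polynomials are shared among many arcs, so multipoint evaluation is cheap. Transposing the computation gives the forward step.

Section 2 presents the algorithms and their proofs. Section 3 relates them to earlier calculations, Sect. 4 describes the remaining limitations, and Sect. 5 concludes.

## 2 A Faster Generalized Forward-Backward Algorithm

Let $G=(V,E)$ be a directed acyclic graph (DAG) with source $\mathrm{src}$ and sink $\mathrm{snk}$. Each arc $e$ has a weight $\phi(e)\in\mathbb C$ and a feature vector $f(e)\in\mathbb C^K$. Put $\Phi(\pi)=\prod_{e\in\pi}\phi(e)$ and $F(\pi)=\sum_{e\in\pi}f(e)$.

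In [1] these data lie on nodes. To convert such a graph, add a new source and move the data of each node to its incoming arcs. For a trellis, also contract each node representing a label pair into a single arc.

We say that $G$ has *width* $w$, where $1\le w\le|V|$, if it comes with a topological numbering in which $j-i\le2w$ for every arc $(i,j)$. Every DAG has width $|V|$. A trellis with $w$ labels has width $w$, and both $|E|$ and $w|V|$ are then $O(Tw^2)$.

We assume $K\ge1$ and all $n_k\ge1$, so that $K\le\log_2D$. As in [1], we count arithmetic operations over $\mathbb C$. Constants such as factorials and roots of unity are given.

### 2.1 Polynomial Formulation

Let $\mathcal P$ be the $D$-dimensional space of polynomials in $s=(s_1,\dots,s_K)$ of degree at most $n_k$ in $s_k$. The *forward variable* at $v$ is the linear functional

$$\alpha_v(p)=\sum_{\pi:\,\mathrm{src}\to v}\Phi(\pi)\,p(F(\pi))\qquad(p\in\mathcal P).$$

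We store a functional by its values on the monomials. For $\alpha_{\mathrm{snk}}$ these values are the summations (1).

For $a\in\mathcal P^*$ and $p\in\mathcal P$, define $a\star p\in\mathcal P$ by $(a\star p)(s)=a(p(\cdot+s))$. Classifying paths by their last arc gives the recursion of [1] in the form

$$\alpha_{\mathrm{src}}(p)=p(0),\qquad \alpha_v(p)=\sum_{e=(v',v)}\phi(e)\,(\alpha_{v'}\star p)(f(e))\quad(v\ne\mathrm{src}).\tag{4}$$

An algorithm is *linear in* an input if it processes that input only by additions and by multiplications with scalars computed from the other inputs. We use three standard facts.

**Transposition.** A linear algorithm yields one for the transposed map. The cost grows by at most a constant factor, plus the number of inputs and outputs [14, Thm. 13.20].

**Grids.** A univariate polynomial of degree $n$ can be evaluated at $N$ points in $O((N+n)\log^2(n+2))$ operations. Interpolation from $n+1$ points takes $O(n\log^2(n+2))$ operations, and both algorithms are linear [15, Ch. 10]. Treating one variable at a time, evaluation and interpolation for $\mathcal P$ on a product grid with sides $n_k+1$ cost $\tilde O(D)$, uniformly in $K$.

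In particular, let $\Gamma=\prod_k\{0,\dots,n_k\}$. Each $a\in\mathcal P^*$ has a unique expression $a(p)=\sum_{\gamma\in\Gamma}a[\gamma]\,p(\gamma)$. By transposition, converting between the moments and the *grid weights* $a[\gamma]$ costs $\tilde O(D)$.

**Products.** We can compute $a\star p$ in $\tilde O(D)$ operations, linearly in $p$. Indeed,

$$a\star p=\sum_{\mathbf m\le\mathbf n}a(s^{\mathbf m})\,\partial^{\mathbf m}p/\mathbf m!\,.$$

Identifying $s^{\mathbf n-\mathbf m}/(\mathbf n-\mathbf m)!$ with $t^{\mathbf m}$ turns this into a product modulo all $t_k^{n_k+1}$. Following the deformation method of [16], multiply modulo all $t_k^{n_k+1}-\lambda$ instead. For $\lambda\ne0$, this is pointwise multiplication on a product grid. The result has degree at most $K$ in $\lambda$, so $K+1$ nonzero values determine it at $\lambda=0$.

Translation $p\mapsto p(\cdot+r)$ is a special case of $\star$.

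### 2.2 Evaluation at Many Points

The first lemma is an auxiliary tool. It is classical for $K=1$, and its $\sqrt D$ bound is the method of Nüsken and Ziegler [17]. We know no published statement of its $c^K$ bound for exact complex arithmetic, so we prove it in full. The proof combines the variable splitting of Kedlaya and Umans [18], evaluation with precomputed interpolants in the spirit of [19], and a deformation of the points.

**Lemma 1 (Multipoint Evaluation).** *For every $\varepsilon>0$ there is $c\ge1$ such that any $p\in\mathcal P$ can be evaluated at $N$ given points in*

$$O\big(ND^\varepsilon\min\{c^K,\sqrt D\}+D^c\big)$$

*operations, by an algorithm linear in $p$.*

*Proof.* We give one algorithm for each term of the minimum.

*The bound with $\sqrt D$.* Let $D_j=\prod_{k\le j}(n_k+1)$. Take the first $j$ with $D_j\ge\sqrt D$, and put $b=\lceil\sqrt D/D_{j-1}\rceil\le n_j+1$. Split each monomial into $s_1^{m_1}\cdots s_{j-1}^{m_{j-1}}s_j^{m_j\bmod b}$ and the remaining factor. Each factor has at most $2\sqrt D$ possibilities. Hence $p(s)=v'(s)^{\mathsf T}Pv''(s)$, where $P$ is a coefficient matrix of order $M=\lceil2\sqrt D\rceil$ and $v',v''$ are vectors of monomials, padded with zeros.

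By Lotti and Romani [20], for every $\varepsilon>0$ there is an integer $k$ such that a bilinear algorithm multiplies an $M\times M$ matrix by an $M\times M^k$ matrix in $O(M^{k+1+\varepsilon})$ operations. Processing the points in batches of $M^k$ gives the bound.

*The bound with $c^K$.* Fix an integer $r$ with $r\ge1+6/\varepsilon$. The sign $\lesssim$ will hide a factor $2^{O(K)}$, with constants depending only on $r$. Put

$$b=\lceil D^{1/((r-1)K)}\rceil,\qquad H=\{0,\dots,b-1\}^K.$$

Then $b\ge2$ and $|H|\le2^KD^{1/(r-1)}$.

Write the exponents of $p$ in base $b$, and introduce a variable for each power $s_k^{b^i}$ that is needed. There are at most $K+\log_bD\le rK$ such variables. After padding, $p$ becomes a polynomial $P$ in $r$ blocks $z_1,\dots,z_r$ of $K$ variables each, of degree less than $b$ in every variable. We evaluate it on batches of $|H|^r$ points.

Index the points of a batch arbitrarily as $f_t\in(\mathbb C^K)^r$, with $t\in H^r$. Let

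$$\ell=rKb,\qquad A=\mathbb C[\lambda]/(\lambda^\ell),\qquad x_t=t+\lambda(f_t-t).$$

The polynomial $P(x_t)$ has degree less than $\ell$ in $\lambda$. Its image in $A$ therefore determines $P(f_t)$, by setting $\lambda=1$. Note that $\ell\lesssim|H|$.

For $\tau\in H^j$, let $X_\tau$ be the family of points $x_t$ whose index begins with $\tau$. Suppose that for all $1\le j\le r$, $\tau\in H^j$ and $\mathbf a\in\{0,\dots,rb-1\}^K$ we have an interpolant

$$I_{\tau,\mathbf a}\in A[z_{j+1},\dots,z_r]$$

which has degree less than $b$ in every variable and agrees with $z_j^{\mathbf a}$ on $X_\tau$.

We define a procedure $\mathrm{Eval}(\tau,Q)$ that returns the values of $Q$ on $X_\tau$. Here $\tau\in H^j$, and $Q\in A[z_{j+1},\dots,z_r]$ has degree less than $(j+1)b$ in every variable. If $j=r$, return the constant $Q$. Otherwise write $Q=\sum_{\mathbf a}z_{j+1}^{\mathbf a}Q_{\mathbf a}$. For every extension $\tau'\in H^{j+1}$ of $\tau$, call

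$$\mathrm{Eval}\Big(\tau',\ \sum_{\mathbf a}I_{\tau',\mathbf a}Q_{\mathbf a}\Big).$$

The new polynomial agrees with $Q$ on $X_{\tau'}$, and its degrees are less than $(j+2)b$. So the procedure is correct, and it is linear in $Q$.

A call at depth $j$ forms $\lesssim|H|^2$ products, each with $\lesssim|H|^{r-j-1}$ coefficients. With the fast Fourier transform, this takes $\lesssim|H|^{r-j+2}$ operations in $A$. The same bound covers all recursive calls, since there are $|H|^{i-j}$ of them at depth $i$.

We construct the interpolants in the order $j=r,r-1,\dots,1$. When we reach $\tau\in H^j$, the procedure $\mathrm{Eval}(\tau,\cdot)$ is already available, because it uses only longer prefixes.

Consider polynomials in $z_{j+1},\dots,z_r$ of degree less than $b$ in every variable. Let $W$ be their evaluation map on $X_\tau$, and $W_0$ their evaluation map on the grid $H^{r-j}$. The map $W_0$ is invertible, and $W\equiv W_0\pmod\lambda$. Let $y$ be the vector of values of $z_j^{\mathbf a}$ on $X_\tau$. Starting from $I=0$, repeat

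$$I\leftarrow I+W_0^{-1}(y-WI).$$

Each round multiplies the residual $y-WI$ by $\mathrm{Id}-WW_0^{-1}$, which is divisible by $\lambda$. After $\ell$ rounds the residual vanishes, and $I$ is the required interpolant.

A round consists of one call of Eval and one grid interpolation. There are $\lesssim|H|^{j+1}$ interpolants at depth $j$. Constructing all of them therefore takes $\lesssim|H|^{r+4}$ operations in $A$, each of which costs $O(\ell^2)$ operations in $\mathbb C$.

A whole batch thus costs $\lesssim|H|^{r+6}$, which is $\lesssim D^{6/(r-1)}\le D^\varepsilon$ per point. A last, incomplete batch costs $D^{O(1)}$, because $2^K\le D$. □

### 2.3 Sharing Work among Arcs

The construction in the next lemma is that of [8]. We include its proof because we need it for an arbitrary bilinear map, and with parameters that save an arbitrarily large power of the inner dimension.

For positive integers $u$, $h\le m$ and $L\ge19m$, put

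$$q=\sum_{i=0}^h\binom mi9^i,\qquad \rho=\Big(\frac{9m}{L-m}\Big)^h,\qquad \Lambda=L\Big(\rho u^2+10^L\Big\lceil\frac{u}{3^{L-m}}\Big\rceil\Big).\tag{5}$$

**Lemma 2 (Shared Tables).** *Let $\star:\mathcal X\times\mathcal Y\to\mathcal Z$ be bilinear. Let $x_{ir}\in\mathcal X$ and $y_{jr}\in\mathcal Y$ be given for $i,j\le u$ and $r\le4^m$. With $O(\Lambda)$ vector additions, subtractions and $\star$-products, one can build tables of $O(\Lambda)$ elements $\hat x\in\mathcal X$, $\hat y\in\mathcal Y$ and $\hat z\in\mathcal Z$ with the following property.*

*Each sum $\sum_rx_{ir}\star y_{jr}$ equals a sum of at most $q$ terms, each of the form $\hat z$ or $\hat x\star\hat y$. The positions of these terms in the tables do not depend on the data, and the construction is linear in the $y_{jr}$.*

*Proof.* We start from Schönhage's identity. Take *outer* variables $\xi_i,\eta_j$ for $i,j\le3$, and *inner* variables $\xi_{ij},\eta_{ij}$ for $i,j\le2$. Extend the inner arrays to size $3\times3$ by

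$$\xi_{i3}=0,\quad \xi_{3j}=-\xi_{1j}-\xi_{2j},\qquad \eta_{3j}=0,\quad \eta_{i3}=-\eta_{i1}-\eta_{i2}.$$

Let $\Sigma=\{1,2,3\}^2\cup\{0\}$, and define

$$A_{ij}=\xi_i+\xi_{ij},\quad B_{ij}=\eta_j+\eta_{ij},\quad A_0=-\sum_i\xi_i,\quad B_0=\sum_j\eta_j.$$

The columns of $(\xi_{ij})$ and the rows of $(\eta_{ij})$ sum to zero. Hence

$$\sum_{\sigma\in\Sigma}A_\sigma B_\sigma=\sum_{i,j\le2}\xi_{ij}\eta_{ij}.\tag{6}$$

*The first two tables.* Put $M=\lfloor\binom Lm^{1/2}\rfloor$ and $\kappa=M3^{L-m}$. Divide the row indices $i$, and likewise the column indices $j$, into bands of size $\kappa$, padding with zeros. Within a band, index rows by $(a,\mathbf i)$ and columns by $(b,\mathbf j)$, where $a,b\le M$ and $\mathbf i,\mathbf j\in\{1,2,3\}^{L-m}$. Fix distinct $m$-element sets $J_{ab}\subseteq\{1,\dots,L\}$.

Consider words of length $L$ in the seven $\xi$-variables. A word with exactly $m$ inner variables is specified by a triple $(J,\mathbf i,r)$. Here $J$ is the set of inner positions, $\mathbf i$ lists the outer variables, and $r\le4^m$ encodes the inner variables. Treat words in the $\eta$-variables in the same way. For each row band and each column band, respectively, set

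$$X(J_{ab},\mathbf i,r)=x_{(a,\mathbf i),r},\qquad Y(J_{ab},\mathbf j,r)=y_{(b,\mathbf j),r},$$

and assign zero to all other words. For $\ell\in\Sigma^L$, let

$$\hat x(\ell)=\sum_\omega X(\omega)\prod_{t=1}^L[\omega_t]A_{\ell_t},\qquad \hat y(\ell)=\sum_\omega Y(\omega)\prod_{t=1}^L[\omega_t]B_{\ell_t},$$

where brackets extract coefficients. Transforming one position at a time computes these arrays in $O(L10^L)$ vector operations per band.

*The required sums.* Fix a pair of bands, a row $(a,\mathbf i)$ and a column $(b,\mathbf j)$. Let $\mathcal C\subseteq\Sigma^L$ consist of the words that are arbitrary on $J_{ab}$ and list the pairs of corresponding entries of $\mathbf i,\mathbf j$ elsewhere. We claim that

$$\sum_{\ell\in\mathcal C}\hat x(\ell)\star\hat y(\ell)=\sum_rx_{(a,\mathbf i),r}\star y_{(b,\mathbf j),r}.\tag{7}$$

On the left, the coefficient of $X(\omega)\star Y(\omega')$ factors over the positions. By (6), it vanishes unless $\omega$ and $\omega'$ have matching inner variables throughout $J_{ab}$. Words with nonzero entries have exactly $m$ inner variables, so all their other variables are outer. These must be the ones listed by $\mathbf i$ and $\mathbf j$, and the coefficient is then 1. This proves (7).

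*The third table.* A *box* is a word in $(\Sigma\cup\{*\})^L$ that has at most $m-h$ symbols from $\{0,*\}$, with every 0 preceding every $*$. Its value $\hat z$ is the sum of $\hat x(\ell)\star\hat y(\ell)$ over all words $\ell$ obtained by filling in its stars.

A box without stars needs one product. Any other box is the sum of the ten boxes obtained by filling in its first star. Each box therefore costs $O(1)$ vector operations.

Put $N_i=\binom Li9^{L-i}$. For $1\le i\le m$ we have

$$\frac{N_{i-1}}{N_i}=\frac{9i}{L-i+1}\le\frac{9m}{L-m}\le\frac12.$$

Also $N_m\le4\kappa^2$ and $\kappa^2\le N_m\le10^L$. The number of boxes for one pair of bands is thus at most

$$(m+1)\sum_{i\le m-h}N_i\le8(m+1)\rho\kappa^2.$$

Over all $\lceil u/\kappa\rceil^2$ pairs, this is $O(\Lambda)$.

*The short expression.* In (7), keep as separate terms the words with fewer than $h$ nonzero symbols in $J_{ab}$. There are $\sum_{i<h}\binom mi9^i$ of them. In every other word, find the $h$-th nonzero symbol in $J_{ab}$ and replace all later positions of $J_{ab}$ by stars. This partitions the remaining words into $\binom mh9^h$ boxes. The total number of terms is $q$. □

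For any $\varepsilon,\gamma>0$ there is a constant $C$ such that, for every $d\ge1$, the parameters can be chosen with

$$4^m\ge d,\qquad q=O(d^\varepsilon),\qquad \Lambda=O(u^2d^{-\gamma}+ud^C).\tag{8}$$

To see this, fix an integer $k$ with $(9ek)^{1/k}\le4^\varepsilon$. Then fix an integer $k'\ge19$ with $(9/(k'-1))^{1/k}\le4^{-\gamma-1}$. Let $h$ be the least positive integer with $4^{kh}\ge d$, and put $m=kh$ and $L=k'm$. We have $4^m=O(d)$, $q\le(9em/h)^h\le4^{\varepsilon m}$ and $\rho\le4^{-(\gamma+1)m}$, which give (8).

We now apply the tables to the recursion (4). A *block* consists of $N$ arcs from a set of $u$ nodes to another set of $u$ nodes. Given functionals $a_1,\dots,a_u$ at the tails, we consider two tasks.

- The *marginal task*: given $p_1,\dots,p_u\in\mathcal P$, compute $(a_i\star p_j)(f(e))$ for every arc $e=(i,j)$.
- The *forward task*: for every head $j$, compute the functional $p\mapsto\sum_{e=(i,j)}\phi(e)(a_i\star p)(f(e))$.

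A *splitting* is a pair of finite sets $R\subseteq\mathbb Z^K$ and $S\subseteq\Gamma$, with $0\in S$, such that the sums $r+\sigma$ for $r\in R$ and $\sigma\in S$ are distinct and cover $\Gamma$.

**Lemma 3 (One Block).** *Let $(R,S)$ be a splitting with $|R|\le4^m$. Suppose that, for every $N'$, a linear algorithm evaluates a member of $\mathcal P$ on $N'$ given translates of $S$ in $N'\nu+\nu_0$ operations, where $\nu\ge|S|$. Then both tasks can be performed in*

$$\tilde O\big(Nq\nu+\Lambda(D+\nu_0)\big)\tag{9}$$

*operations.*

*Proof.* Consider the marginal task. Compute the grid weights of each $a_i$, and extend them by zero outside $\Gamma$. For $r\in R$, define

$$x_{ir}(p)=\sum_{\sigma\in S}a_i[r+\sigma]\,p(\sigma),\qquad y_{jr}=p_j(\cdot+r).$$

Then $a_i\star p_j=\sum_{r\in R}x_{ir}\star y_{jr}$.

Apply Lemma 2 with $\mathcal Y=\mathcal Z=\mathcal P$. For $\mathcal X$, take the functionals whose grid weights are supported on $S$, stored by those weights. Since $u|R|\le\Lambda$, preparing the inputs and building the tables costs $\tilde O(\Lambda D)$.

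For an arc $e$, the desired number is now a sum of at most $q$ terms of the forms

$$\hat z(f(e))\qquad\text{and}\qquad\sum_{\sigma\in S}\hat x[\sigma]\,\hat y(f(e)+\sigma).$$

For each polynomial $\hat y$ or $\hat z$ in the tables, collect the arcs that use it, and evaluate it on their translates $f(e)+S$ in one batch. There are $O(\Lambda)$ batches and at most $Nq$ translates in total. The evaluations cost $O(Nq\nu+\Lambda\nu_0)$, and forming the sums costs $O(Nq|S|)$.

This algorithm is linear in $(p_1,\dots,p_u)$. Its transpose sends $(\phi(e))_e$ to the functional

$$(p_1,\dots,p_u)\longmapsto\sum_{e=(i,j)}\phi(e)(a_i\star p_j)(f(e)).$$

The $u$ components of this functional are the outputs of the forward task. Transposition preserves the bound (9). □

### 2.4 The Forward and Forward-Backward Algorithms

**Theorem 1 (Forward Algorithm for Large Width).** *For every $\varepsilon>0$ there is $c$ such that, for all $K,n_1,\dots,n_K$ and every DAG of width $w$, all forward variables can be computed in*

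$$O\Big(D^\varepsilon\min\{c^K,\sqrt D\}\,|E|+(w+D^c)\,|V|\Big)\tag{10}$$

*operations. The implied constant depends only on $\varepsilon$.*

*Proof.* We first divide the arcs into blocks. Let $w'$ be the power of two in $[2w,4w)$. Cut the topological order into intervals of length $w'$, padding with isolated nodes. Each arc stays in one interval or enters the next.

Process the intervals from left to right. For each interval, first perform the forward task on the arcs arriving from its predecessor. Then process the interval recursively: finish its first half, perform the forward task from the first half to the second, and finish the second half. The outputs of each task are added to the variables at the heads.

Every arc is treated once, after the variable at its tail is complete. So this computes (4). For each power of two $u\le w'$, there are $O(|V|/u)$ blocks of size $u$. Summing over all blocks gives

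$$\sum N=|E|,\qquad \sum u^2=O(w|V|),\qquad \sum u=O(|V|\log2w).\tag{11}$$

Use the splitting $R=\Gamma$, $S=\{0\}$. Lemma 1, applied with $\varepsilon/3$, gives a constant $c_1$ and

$$\nu=O(\mu D^{\varepsilon/3}),\qquad \nu_0=O(D^{c_1}),\qquad\text{where }\mu=\min\{c_1^K,\sqrt D\}.$$

Apply (8) with $d=D$, exponent $\varepsilon/3$ and $\gamma=c_1+1$. By Lemma 3, a block costs

$$O(N\mu D^\varepsilon+u^2+uD^{c_2})$$

for a constant $c_2$. Now sum with (11), and use $D^{c_2}\log2w=O(D^{2c_2}+w)$. □

For a trellis with $w\ge D^c$ labels, (10) becomes (3). No vector of $D$ moments is ever formed for an individual arc.

When $D$ is large compared with $w$, we apply the tables to only a part of the grid.

**Theorem 2 (Forward Algorithm for Arbitrary Width).** *There is an absolute constant $\delta>0$ such that, for all $K,n_1,\dots,n_K$ and every DAG of width $w$, all forward variables can be computed in*

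$$\tilde O\Big(\frac{(|E|+w|V|)\,D}{\min\{w,D\}^{\delta}}\Big)\tag{12}$$

*operations. For a trellis with $T$ positions, $w$ labels and $\max_kn_k\ge w^{1/22}$, they can be computed in $\tilde O(Tw^{2-1/130}D)$ operations.*

*Proof.* Given an integer $1\le d_0\le D$, we construct a splitting whose size $d=|R|$ satisfies $d_0\le d\le d_0^2$.

*Case 1: some $n_k+1\ge d_0$.* Say $k=1$. Put $d=d_0$ and $b=\lceil(n_1+1)/d\rceil$, and take

$$R=\{0,b,\dots,(d-1)b\}\times\{0\}^{K-1},\qquad S=\{0,\dots,b-1\}\times\prod_{k>1}\{0,\dots,n_k\}.$$

To evaluate $p$ on $N'$ translates of $S$, regard it as $D/(n_1+1)$ univariate polynomials in $s_1$. Evaluate each at the $N'b$ required first coordinates. Then evaluate each of the $N'b$ resulting polynomials in $s_2,\dots,s_K$ on its product grid. This gives $\nu=\tilde O(D/d)$ and $\nu_0=\tilde O(D)$.

*Case 2: all $n_k+1<d_0$.* Take the least $j$ for which $d=\prod_{k\le j}(n_k+1)\ge d_0$. Then $d\le d_0^2$. Let $R$ be the part of $\Gamma$ supported on the first $j$ coordinates, and $S$ the part supported on the others.

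Regard $p$ as $D/d$ polynomials in $s_1,\dots,s_j$, and evaluate them by Lemma 1 with $\varepsilon=1/6$. Then evaluate on product grids as before. This gives

$$\nu=\tilde O(Dd^{-1/3}),\qquad \nu_0=\tilde O(Dd^{c_1})$$

for an absolute constant $c_1$. These weaker bounds also hold in Case 1.

Apply (8) with $\varepsilon=1/12$ and $\gamma=c_1+1$. By (9) and (11), the total cost is

$$\tilde O\Big((|E|+w|V|)Dd^{-1/4}+|V|Dd^{c_2}\log2w\Big)$$

for an absolute constant $c_2$. Choose $d_0=\lfloor\min\{w,D\}^{1/(4c_2+4)}\rfloor$. Then $d^{c_2+1}\le\sqrt w$, so the first term absorbs the second. This proves (12) with $\delta=1/(16c_2+16)$.

For the explicit bound we may assume that $w$ is large. Use one block with $u=w$ for each pair of adjacent layers. Let $m$ be the largest multiple of 4 with $e^{31.5m}\le w$, and put $h=m/4$, $L=25m$ and $d_0=4^m$. Since $4^m\le w^{1/22}$, Case 1 applies. The entropy bound on binomial sums and (5) give

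$$\frac q{4^m}\le\Big(\frac{4\cdot3^{-3/4}\cdot9^{1/4}}4\Big)^m=3^{-m/4},\qquad \rho=(3/8)^{m/4}\le e^{-0.245m},$$

$$10^L\Big\lceil\frac w{3^{L-m}}\Big\rceil\le2w\Big(\frac{10^{25}}{3^{24}}\Big)^m\le2we^{31.2m}\le2w^2e^{-0.3m}.$$

Also $L=O(\log D)$. By (9), each block costs $\tilde O(w^2De^{-0.245m})$. Finally, $e^{31.5m}=\Omega(w)$ and $0.245/31.5>1/130$. □

**Theorem 3 (Forward-Backward Algorithm).** *For any $g\in\mathcal P$, the marginals*

$$M_g(e)=\sum_{\pi:\,\mathrm{src}\to\mathrm{snk},\ e\in\pi}\Phi(\pi)\,g(F(\pi))$$

*of all arcs can be computed within each of the bounds of Theorems 1 and 2.*

*Proof.* Compute the $\alpha_v$. Running the same algorithm on the reversed graph gives

$$\beta_v(p)=\sum_{\pi:\,v\to\mathrm{snk}}\Phi(\pi)\,p(F(\pi)).$$

Form $p_v=\beta_v\star g$ at every node. This costs $\tilde O(|V|D)$, which is within all the bounds. A path through $e=(v',v)$ consists of a prefix, the arc $e$ and a suffix, so

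$$M_g(e)=\phi(e)\,(\alpha_{v'}\star p_v)(f(e)).$$

Now perform the marginal task on the blocks used by the forward algorithm. □

With $g=s^{\mathbf n}$, the summation in Theorem 2 of [1] is $\sum_e\acute f(e)M_g(e)$, where $\acute f$ is the additional feature. Each such feature therefore costs only as much as its number of nonzero entries.

## 3 Applications of the Algorithm

### 3.1 Polynomial Losses for Conditional Random Fields

Let $\phi(e)=\exp(\sum_j\theta_j\psi_j(e))$ and $Z=\alpha_{\mathrm{snk}}(1)$. For a loss $g\in\mathcal P$, we have $\mathbb E[g(F)]=\alpha_{\mathrm{snk}}(g)/Z$. If $F$ does not depend on $\theta$, differentiation gives

$$\frac{\partial}{\partial\theta_j}\mathbb E[g(F)]=\frac1Z\sum_e\psi_j(e)\big(M_g(e)-\mathbb E[g(F)]\,M_1(e)\big).$$

Theorem 3 thus yields the objective and its whole gradient, after one more pass over the nonzero $\psi_j(e)$.

For the covariances studied in [1, 3], $D$ is constant and nothing is gained. The gain appears for expansions of high degree, which [1] proposes for nonlinear objectives. For instance, a degree-$n$ loss of one real-valued transition score costs $O(Tw^2n^\varepsilon)$ when $w$ exceeds a fixed power of $n$.

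### 3.2 Distributions of Integer Features

Suppose that $F(\pi)\in\Gamma$ for every complete path. By uniqueness of the grid weights, $\alpha_{\mathrm{snk}}[\gamma]$ is the total weight of the paths with $F(\pi)=\gamma$. Theorems 1 and 2 therefore give the full joint distribution of the features. The usual dynamic program over pairs of a node and a feature value takes $O(|E|D)$ operations.

## 4 Further Possibilities

When there are many features of bounded order, Theorem 1 guarantees only $D^{1/2+\varepsilon}$ operations per arc. This loss comes entirely from Lemma 1, and any improvement of that lemma carries over. Some form of multipoint evaluation is unavoidable. Indeed, a trellis with two layers can realize $p\mapsto\sum_e\phi(e)p(f(e))$ for $w^2$ arbitrary points, which is the transposed evaluation problem.

We obtain no improvement for bounded width, nor for graphs with far fewer than $w|V|$ arcs. The constant $c$ also grows quickly as $\varepsilon$ decreases. Other identities for thin products, such as the one used in [12], may improve the constants. Our bounds concern exact arithmetic, and we make no claim about numerical stability or practical running time.

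## 5 Conclusion

We have shown that the generalized forward-backward computation does not require one operation per moment on every arc. On a trellis, a polynomial saving is possible whenever the numbers of labels and moments both grow. With a fixed number of features and polynomially many labels in $D$, all $D$ moments cost only $D^\varepsilon$ times as much as the ordinary forward algorithm.
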